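# Almost Instance-Optimal Belief Discretization for POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Grover and Dimitrakakis (2021) approximate the value of an $n$-state POMDP to accuracy $\epsilon$ with depth-dependent grids of $\tilde O(\epsilon^{-n})$ beliefs. We replace this worst-case count by the size $N$ of the best discretization for the given POMDP and root belief. The benchmark may use simplices of any shape, and is told the optimal values at their vertices. Our planner is given only the model. It returns an $\epsilon$-optimal policy and a certified value, using expected time and memory $N\epsilon^{-o(1)}$ for fixed model size and discount. Up to constants, $N$ is at most the covering number of the reachable beliefs. It is also at most $\epsilon^{-(n-1)/2-o(1)}$, and it stays bounded when the value function is piecewise linear.

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) plans over beliefs, which are distributions over the hidden state. The tree of future beliefs grows exponentially with depth, so planners keep a finite set of representatives. Grover and Dimitrakakis (2021) take them from uniform grids that coarsen with depth. Their planning error theorem and its memory bound give accuracy $\epsilon$ at the root with $\tilde O(\epsilon^{-n})$ beliefs.

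Depth is only one reason why a belief may need little resolution. The belief may be improbable, follow a poor action, or lie in a large region where the value is nearly affine. An ideal discretization would exploit all of these, but designing it appears to require the solution. We show that a planner can compete with it, up to a factor $\epsilon^{-o(1)}$, on every finite POMDP.

### 1.1 Related work

Most guarantees measure resolution in a metric fixed in advance. Hsu, Lee and Rong (2007) use the covering number of the reachable beliefs. Smith and Simmons (2005) weight beliefs by depth, and Zhang, Hsu and Lee (2014) restrict the cover to the space explored by a heuristic. Buşoniu and Munos (2012) account for probability and regret, but do not merge nodes. Saldi, Yüksel and Linder (2017), Li, Hammar and Bertsekas (2025), and Kutay, Eryilmaz and Shroff (2026) analyse the loss caused by quantization.

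Convex interpolation goes back to Lovejoy (1991), and Zhou and Hansen (2001) vary its resolution. By Dudley (1974), $O(\epsilon^{-(n-1)/2})$ affine pieces suffice to represent the value function. Gaubert, McEneaney and Qu (2011) develop such estimates for optimal control. We know of no earlier planner whose cost is proved almost linear in the size of the best discretization of each instance. The aim resembles optimality results for adaptive finite elements (Binev, Dahmen and DeVore, 2004).

We borrow several tools. Optimistic trials with two-sided bounds come from HSVI (Smith and Simmons, 2004). Sampling successors in proportion to their uncertainty comes from bounded RTDP (McMahan, Likhachev and Gordon, 2005). Our cells approximate Macbeath regions, whose hierarchies and packing properties are used by Arya, da Fonseca and Mount (2017) and Abdelkader and Mount (2018). Vernicos and Walsh (2021) relate the associated Hilbert geometry to the size of approximating polytopes. In those works the convex body is given. Here it must be discovered by planning, and only where it matters to the root.

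**Contributions.**

1. We define a benchmark for belief discretization that depends on the POMDP and the root.
2. We give a planner that matches it up to $\epsilon^{-o(1)}$ in both memory and time.
3. We bound the benchmark by covering numbers, by the worst-case rate for convex functions, and by the size of any interpolated belief tree.

**Organization.** Section 2 defines the model and the benchmark. Section 3 states and proves the results. Section 4 assembles the planner and bounds the cost of one iteration.

## 2 Setting

### 2.1 Model definition

**Definition 1.** A POMDP has finite sets $S,A,O$ of states, actions and observations, kernels $T(s'\mid s,a)$ and $Z(o\mid s')$, rewards in $[0,R_{\max}]$, and a discount $\gamma\in(0,1)$.

Write $n=|S|\ge2$ and $H=1/(1-\gamma)$, and let $\Delta$ be the belief simplex. We divide all rewards by $R_{\max}H$, so values lie in $[0,1]$. The target error $\epsilon$ becomes
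$$\eta=\epsilon/(R_{\max}H),$$
and we assume $\eta\le1/2$. Logarithms written $\log$ have base 2. Inequalities and absolute values of vectors are coordinatewise. Arithmetic operations and random draws have unit cost.

### 2.2 Equations

Let $r_a\in[0,1-\gamma]^n$ be the vector of mean rewards, and put $M_{ao}(s,s')=\gamma T(s'\mid s,a)Z(o\mid s')$. At a belief $b$, an observation has discounted probability $p_{ao}=\|bM_{ao}\|_1$ and posterior $\beta_{ao}=bM_{ao}/p_{ao}$. Thus $\sum_op_{ao}=\gamma$. Sums involving posteriors omit terms with $p_{ao}=0$.

A policy $\pi$ has a vector $\alpha^\pi\in[0,1]^n$ of values, one per initial state. We extend the optimal value to all $x\in\mathbb R^n$ by
$$V(x)=\sup_\pi\langle x,\alpha^\pi\rangle .$$
This function is convex, positively homogeneous and 1-Lipschitz in $\ell_1$. Continuation policies can be chosen separately for each observation. Hence, on all of $\mathbb R^n$,
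$$V=\max_aQ_a,\qquad Q_a(x)=\langle x,r_a\rangle+\sum_oV(xM_{ao}).$$
We write $\mathcal T$ for this Bellman operator and $\delta_a=V-Q_a\ge0$ for the regret of action $a$.

### 2.3 Discretizations and their size

**Definition 2.** A *discretization* is a finite family $\mathcal P$ of simplices that includes $\Delta$. Each is the convex hull of at most $n$ beliefs. They may overlap, be thin, or be single points. For $x\ge0$, the interpolant is
$$I(x)=\min\Big\{\sum_i\xi_iV(p_i):\ x=\sum_i\xi_ip_i,\ \xi\ge0,\ (p_i)\text{ the vertices of a member of }\mathcal P\Big\}.$$

Convexity gives $I\ge V$. A *lookahead tree* is a finite belief tree in which each internal node has all its successors as children. We evaluate its leaves by $I$ and its internal nodes by backward induction.

**Definition 3.** A discretization is *accurate* if every lookahead tree rooted at $b_0$ has value at most $V(b_0)+\eta$. Let $N=N(b_0,\epsilon)$ be the least number of simplices in an accurate discretization.

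The benchmark pays nothing to find its simplices or the exact values at their vertices.

## 3 Analysis

We grow a hierarchy of boxes on which $V$ is certified to be nearly affine. Random walks from the root select where to add a box. To analyse a walk, we run an exact Bayes filter beside it, along which the benchmark's error is controlled. A potential function shows that the walk usually stays close to this filter in a geometry determined by $V$. A volume argument then charges few boxes to each simplex of the benchmark.

### 3.1 Main result

**Theorem 1.** There is a randomized planner that, given any POMDP, root $b_0$ and target error $\epsilon$, halts almost surely. It returns a number $\hat V$ and a policy $\pi$ that always satisfy
$$\langle b_0,\alpha^\pi\rangle\le V(b_0)\le\hat V\le\langle b_0,\alpha^\pi\rangle+\eta .$$
In expectation it stores at most $N\Phi$ beliefs, uses memory $|O|N\Phi$, and takes time $|A||O|N\Phi$, where
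$$\Phi=\Big(nH\,2^{\sqrt{\log n\,\log(1/\eta)}}\Big)^{O(n)} .$$
The constant in the exponent is absolute, and the planner does not know $N$.

For fixed $n,\gamma,R_{\max}$ we have $\Phi=\epsilon^{-o(1)}$. By comparison, Grover and Dimitrakakis bound the number of beliefs by $\lceil4\gamma Hh_0/\eta\rceil^n$, with $h_0=\log_\gamma(\eta/2)$. The next lemma gives four bounds on $N$. Theorem 1 attains all of them at once, up to the factor $\Phi$.

Give a path $b_0,a_0,\dots,b_t$ of the belief tree the *tolerance*
$$\gamma^{-t}\Big(\eta+\sum_{s<t}\gamma^s\delta_{a_s}(b_s)\Big).$$
Let $\mathcal R_k$ be the set of endpoints of paths with tolerance in $[2^{-k},2^{1-k})$. Let $\mathcal R$ be the set of all reachable beliefs, and let $\mathcal N(\cdot,r)$ be the $\ell_1$ covering number at radius $r$.

**Lemma 1.**

(a) $N\le n^{O(n)}\mathcal N(\mathcal R,\eta)$, and $N\le1+n^{O(n)}\sum_{k\ge1}\mathcal N(\mathcal R_k,2^{-k})$.

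(b) If $V$ has finitely many affine pieces on a polytope in $\Delta$ containing $\mathcal R$, then $N$ is bounded as $\epsilon\to0$.

(c) For every POMDP, $N\le\epsilon^{-(n-1)/2-o(1)}$.

(d) Suppose a tree or graph stores $G$ beliefs with values. Each value is either the trivial bound 1, or a Bellman backup that writes each posterior as a convex combination of stored beliefs. If the root value is at most $V(b_0)+\eta$, then $N=O_n(G^{\lfloor n/2\rfloor})$.

Part (a) includes the depth-dependent schedule, and coarsens it further after poor actions. In case (b), the planning time is $\epsilon^{-o(1)}$, however large the covering number is.

### 3.2 Proofs

Set $\lambda=\log(32/\eta)$ and
$$J=\big\lceil\sqrt{\lambda/\log n}\,\big\rceil,\qquad K=\lceil2^{\lambda/J}\rceil,\qquad h=\lceil H\ln(32/\eta)\rceil,$$
$$\theta=\frac1{4h},\qquad m=\frac{128K^2}{\theta},\qquad \tau=\frac{\theta\eta}{512},\qquad \Gamma=5h^2(m+1)^n .$$
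Then $K\ge2$, both $K^J$ and $\gamma^{-h}$ are at least $32/\eta$, and $(1-\theta)^{2h}\ge1/2$.

#### Measuring flatness

For $x,y,z\in\mathbb R^n$ and $0<\nu\le1$, define
$$\omega_y(z)=V(y+z)+V(y-z)-2V(y),$$
$$D_\nu(x,y)=V(x-\nu y)+\nu V(y)-V(x).$$
Both are nonnegative. The function $\omega_y$ is even and convex, and vanishes at $0$ and at $y$.

**Lemma 2.** For $0<\nu,\sigma\le1$,
$$D_{\nu\sigma}(x,z)\le D_\nu(x,y)+D_\sigma(y,z),\tag{1}$$
$$\omega_x(\nu z)\le2D_\nu(x,y)+\omega_y(z),\tag{2}$$
$$\sum_oD_\nu(xM_{ao},yM_{ao})\le D_\nu(x,y)+\delta_a(x)-\nu\delta_a(y).\tag{3}$$
Moreover, $D_\nu$ is nondecreasing in $\nu$.

*Proof.* Subadditivity gives $V(x-\nu\sigma z)\le V(x-\nu y)+\nu V(y-\sigma z)$, which implies (1). Taking $z=y$ in (1) gives monotonicity. For (2), add the two inequalities $V(x\pm\nu z)\le V(x-\nu y)+\nu V(y\pm z)$.

The left side of (3) equals $Q_a(x-\nu y)+\nu Q_a(y)-Q_a(x)$, because the rewards cancel. Bound its first term by $V(x-\nu y)$. ∎

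#### Cells

For a belief $c$, define the symmetric convex set
$$\mathcal M_c(e)=\Big\{z:\ \sum_sz_s=0,\ |z|\le c,\ \omega_c(z)\le e\Big\}.$$
Put $e_j=K^{-j}$ and $L_j=n(144n)^j$.

A *cell of level $j$* consists of a strictly positive belief $c$, its centre, and a box $B=\{\sum_{i<n}s_iz_i:|s_i|\le1\}$. The $z_i$ form a basis of the vectors with sum zero. We require
$$B\subseteq\mathcal M_c(e_j)\subseteq L_jB.\tag{4}$$
In particular, $c+B\subseteq\Delta$. The *core* is $c+B/4$. *Lattice vectors* are those with all $s_i\in\mathbb Z/m$. The *nodes* are the points $c+z$ with $z$ a lattice vector in $B/2$. Let $\|\cdot\|_B$ be the norm with unit ball $B$.

Each node $g$ stores an upper bound $u(g)\ge V(g)$, a policy $\pi_g$, and a vector $\alpha_g$ with $0\le\alpha_g\le\alpha^{\pi_g}$. Its *width* is $w(g)=u(g)-\langle g,\alpha_g\rangle$. Initially $u(g)=1$, $\alpha_g=0$, and the policy is arbitrary. The root is one additional node.

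**Lemma 3.** Consider a cell of level $j$, and write $e=e_j$.

(i) If $y,y'\in c+B/2$ and $\nu=1/(1+2\|y-y'\|_B)$, then $\nu\ge1/3$, $y\ge\nu y'$ and $D_\nu(y,y')\le e$.

(ii) If $y$ is in the core and $z\in B/4$, then $\omega_y(z)\le4e\|z\|_B$.

(iii) Write $y\in c+B/2$ as a convex combination $\sum_i\lambda_ig_i$ of the corners of its lattice cube, and put $\bar w=\sum_i\lambda_iw(g_i)$. Then
$$0\le\sum_i\lambda_iV(g_i)-V(y)\le\frac{2e}m,\qquad \sum_i\lambda_i\langle g_i-y,\alpha_{g_i}\rangle\le\frac{2(\bar w+e)}m .$$

*Proof.* Let $\alpha$ be a subgradient of $V$ at $c$, and put $\phi=V-\langle\cdot,\alpha\rangle$. By homogeneity, $\phi\ge0$ and $\phi(c)=0$. By (4), $\phi\le e$ on $c+B$.

Let $s=\|y-y'\|_B\le1$. The case $s=0$ is trivial. Otherwise $v=y+(y-y')/(2s)$ lies in $c+B$, and
$$y=(1-\nu)v+\nu y'.\tag{5}$$
Thus $y\ge\nu y'$ and $D_\nu(y,y')=(1-\nu)\phi(v)+\nu\phi(y')-\phi(y)\le e$. This proves (i).

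Convexity and (5) also give $\phi(y)-\phi(y')\le2se$. This proves (ii) and the first part of (iii).

For the last part, let $\chi_i=\langle\cdot,\alpha-\alpha_{g_i}\rangle$. Then $\chi_i\ge-\phi\ge-e$ on $c+B$, and $\chi_i(g_i)\le w(g_i)$. Applying (5) to the pair $(g_i,y)$ gives $y=g_i+2s(g_i-v)$, with $s\le1/m$ and $v\in c+B$. Hence
$$\chi_i(y)-\chi_i(g_i)\le2(w(g_i)+e)/m.$$
Average with weights $\lambda_i$. The terms in $\alpha$ cancel. ∎

A cell of level 0 can be built at any strictly positive belief $c$. Let $k$ index a largest coordinate, and use the basis $c_i(\mathbf e_i-\mathbf e_k)/n$ for $i\ne k$. Condition (4) holds because $c_k\ge1/n$ and $\omega_c(z)\le V(z)+V(-z)\le\|z\|_1$. The next lemma builds the other levels.

**Lemma 4.** Let $y$ lie in the core of a level-$j$ cell $(c,B)$ whose nodes all have width at most $e_{j+1}/32$. In time $(nm)^{O(n)}$ we can compute a level-$(j+1)$ cell $(y,B')$ with $y+B'\subseteq c+B/2$.

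*Proof.* Write $e'=e_{j+1}$. By Lemma 3(iii), the multilinear interpolant of $u$ exceeds $V$ by an amount in $[0,e'/16]$ on $c+B/2$. It therefore estimates $\omega_y(z)$ to within $e'/8$ for $z\in B/4$.

Let $F$ be the set of lattice vectors in $B/4$ whose estimate is at most $3e'/4$. Then $F\subseteq\mathcal M_y(e')$, and $F$ contains every lattice vector of
$$C=\{z\in B/4:\omega_y(z)\le e'/2\}.$$
By Lemma 3(ii), $B/(8K)\subseteq C$, so $B/m\subseteq C/2$. Every lattice cube that meets $C/2$ thus lies in $C$. Hence $C/2\subseteq\operatorname{conv}F$.

Any finite spanning set in dimension $d$ contains a basis in which all its elements have coefficients in $[-2,2]$. One can be found with $O(d^2\log d)$ linear optimizations over the set (Awerbuch and Kleinberg, 2008). Take such a basis of $F$, divide it by $n$, and let $B'$ be the resulting box. Then
$$B'\subseteq\mathcal M_y(e')\cap B/4,\qquad C\subseteq4nB'.$$

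Finally, let $z\in\mathcal M_y(e')$. By (2) and Lemma 3(i), $\omega_c(z/3)\le3e_j$. Also $|z|\le y\le2c$. So $z/9\in\mathcal M_c(e_j)\subseteq L_jB$. It follows that $z/(36L_j)\in C$, and hence $z\in144nL_jB'$. ∎

#### Trials

To evaluate a posterior $\beta$, put $y=(1-\tau)\beta+\tau\mathbf 1/n$, so that $\|y-\beta\|_1\le2\tau$. Choose a cell of highest level $j$ whose core contains $y$, breaking ties in a fixed order. In the notation of Lemma 3(iii), with multilinear weights, set
$$\bar u(\beta)=\sum_i\lambda_iu(g_i)+2\tau,\qquad W(\beta)=\bar w+\frac{2(\bar w+e_j)}m+4\tau .$$
Let $\alpha(\beta)$ be the vector $\alpha_{g_i}$ that is largest at $\beta$. If no core contains $y$, set $\bar u(\beta)=W(\beta)=1$ and $\alpha(\beta)=0$. In both cases, using Lemma 3(iii) in the first,
$$\langle\beta,\alpha(\beta)\rangle\le V(\beta)\le\bar u(\beta)\le\langle\beta,\alpha(\beta)\rangle+W(\beta).$$

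A *trial* starts at the root and alternates between nodes and posteriors.

**At a node $g$.** Choose $a$ to maximize $\bar Q_a=\langle g,r_a\rangle+\sum_op_{ao}\bar u(\beta_{ao})$. Put
$$\alpha=r_a+\sum_oM_{ao}\alpha(\beta_{ao}),\qquad\Sigma=\sum_op_{ao}W(\beta_{ao}).$$
Then
$$\langle g,\alpha\rangle\le Q_a(g)\le V(g)\le\bar Q_a\le\langle g,\alpha\rangle+\Sigma,\quad\text{so}\quad\delta_a(g)\le\Sigma.\tag{6}$$

If $\Sigma\le(1-\theta)w(g)$, the trial ends with an *update*. The node stores $\bar Q_a$, $\alpha$, and the policy that plays $a$ and then follows the selected policies. Otherwise the trial takes an *observation step*, going to $\beta_{ao}$ with probability $p_{ao}W(\beta_{ao})/\Sigma$.

**At a posterior $\beta$.** Write $W=W(\beta)$ and apply the first rule that fits.

1. If no core contains $y$, end with a *request* for a level-0 cell at $y$.
2. If $\bar w\ge(1-\theta)W$, make a *short move*, going to $g_i$ with probability $\lambda_iw(g_i)/\bar w$.
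3. If a node $g'$ of the cell has $w(g')>e_{j+1}/32$, make a *long move* to it.
4. Otherwise, end with a request for a level-$(j+1)$ cell at $y$. Lemma 4 applies to this request.

The *current width* is $w$ at a node and $W$ at a posterior. It never exceeds 2. On each arrival, the trial first *aborts* if it has made $h$ observation steps or $J$ long moves, or if the current width is below $\eta/32$.

Each request is granted independently with probability $1/\Gamma$. Trials are repeated while $w(b_0)>\eta$.

We record some consequences of these rules. At a posterior that does not cause an abort, $4\tau$ and $2\bar w/m$ are each at most $\theta W/4$. The definition of $W$ therefore gives
$$e_j\le64K^2W\ \text{ in rule 2},\qquad W<\frac{e_j}{32K^2}\ \text{ in rules 3 and 4}.\tag{7}$$
So a long move multiplies the current width by at least $K$. A request for level $j'$ satisfies $\max(W,\eta)\le e_{j'}$, which implies $j'<J$. Finally, a new centre never lies in the core of an earlier cell of the same level.

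#### Counting cells

**Lemma 5.** Let $0<\sigma\le1$ and $E\ge e_j$. Consider a set of level-$j$ centres in which every ordered pair satisfies $c\ge\sigma c'$ and $D_\sigma(c,c')\le E$. It has at most $\big(33EL_j/(\sigma^2e_j)\big)^n$ members.

*Proof.* Fix a member $c_0$, and define the symmetric convex body
$$\Omega=\{z\in\mathbb R^n:\ |z|\le c_0,\ \omega_{c_0}(z)\le2E\}.$$
By (2) and $\omega_c(c)=0$, every member $c$ lies in $\Omega/\sigma$.

For $z\in\Omega$, (2) also gives $\omega_c(\sigma z)\le4E$, and $|\sigma z|\le c$. If $z$ has sum zero, it follows that $\sigma e_jz/(4E)\in\mathcal M_c(e_j)$.

Put $s=\sigma e_j/(16EL_j)$. If two members differed by an element of $s\Omega$, then by (4) each would lie in the other's core. This is impossible. The sets $c+s\Omega/2$ are therefore disjoint subsets of $(1/\sigma+s/2)\Omega$. Compare volumes. ∎

Now fix an accurate discretization with $N$ simplices. Let $U(b)$ be the supremum of the values of lookahead trees rooted at $b$, extended homogeneously to $x\ge0$. Then $U\ge I$ and $U\ge\mathcal TU$. The function $\rho(x)=U(x)-V(x)+\eta\|x\|_1$ consequently satisfies
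$$\rho(b_0)\le2\eta,\qquad\sum_o\rho(xM_{ao})\le\rho(x)+\delta_a(x).\tag{8}$$

Set $\nu_*=3^{-J}/2$, $\mu=2/\nu_*$ and $\Lambda=4800hK^2\mu$. Call a request for level $j$ at $y$ *useful* if some $x\ge0$ satisfies
$$\max\{\rho(x),\,D_{\nu_*}(x,y),\,D_{\nu_*}(y,x)\}\le2\Lambda e_j .$$
Call all other requests *wasteful*. The planner never needs to tell them apart.

**Lemma 6.** Conditionally on all earlier trials, a trial aborts with probability at most $1/8$. It ends in a wasteful request with probability at most $1/8$.

*Proof.* Let $G$ be the current width. Use *step* to mean an observation step or a move. There are at most $2h$ steps. Primes denote quantities after a step.

*Aborts.* After $s$ steps, including $t$ observation steps and $k$ long moves, put
$$X=(1-\theta)^s\gamma^{-t}K^k/G .$$
An observation step has $\mathbb E[1/G']=\gamma/\Sigma\le\gamma/((1-\theta)G)$. A short move has $\mathbb E[1/G']\le1/\bar w\le1/((1-\theta)G)$. A long move has $K/G'\le1/G$.

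So $X$ is a nonnegative supermartingale, and it starts below $1/\eta$. Each abort condition forces $X\ge8/\eta$. Optional stopping and Markov's inequality give the first claim.

*Wasteful requests.* Let $b$ be the current node or posterior. Introduce a vector $x$, initially $b_0$, and a scalar $\nu$, initially 1.

- An observation step replaces $x$ by $xM_{ao}/p_{ao}$, where $p_{ao}$ is computed at $b$.
- A short move multiplies $\nu$ by $1/(1+2/m)$.
- A long move multiplies $\nu$ by $1/3$.

Throughout, $x\ge0$ and $\nu\ge3^{-J}(1+2/m)^{-h}\ge\nu_*$. Define
$$\Psi=\rho(x)+D_\nu(x,b)+\mu D_\nu(b,x),\qquad\kappa=\Psi/G .$$
Initially $\kappa\le2$, by (8).

Consider an observation step. Homogeneity, (3) and (8) give
$$\sum_op_{ao}\Psi'_o\le\Psi+(2-\mu\nu)\delta_a(x)+\mu\delta_a(b)\le\Psi+\mu\Sigma .$$
The last inequality uses $\mu\nu\ge2$ and (6). Thus the regret at $x$, which the planner does not control, drops out. Dividing by $\Sigma$ yields $\mathbb E\kappa'\le\kappa/(1-\theta)+\mu$.

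Now consider a move in a level-$j$ cell. Replacing $\beta$ by $y$ changes each $D_\nu$ term by at most $4\tau$. Passing from $y$ to the new node, and decreasing $\nu$, adds at most $e_j$ to each, by (1) and Lemma 3(i). Hence
$$\Psi'\le\Psi+2\mu(4\tau+e_j).$$
For a short move, $4\tau+e_j\le65K^2G$ by (7). For a long move, $G'\ge G$ and $4\tau+e_j\le33KG'$. Every step therefore satisfies
$$\mathbb E\kappa'\le\frac{\kappa+130K^2\mu}{1-\theta}.$$

Keep $\kappa$ constant once the trial ends. Its final expectation is at most $2(2+260hK^2\mu)\le\Lambda/8$. So $\kappa\le\Lambda$ at the end with probability at least $7/8$.

On that event, a request for level $j$ has $\Psi\le\Lambda W\le\Lambda e_j$. Replacing $\beta$ by $y$ adds at most $4\tau\le e_j$ to each $D_\nu$ term. By monotonicity in $\nu$, the request is useful. ∎

**Lemma 7.** Put $\ell=2+\log\big(2\Lambda n/(\eta^2\tau)\big)$. At most $N\Phi_0$ useful requests are ever granted, where
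$$\Phi_0=J\ell^{2n}\big(132(6\Lambda+n)L_J/\nu_*^4\big)^n .$$

*Proof.* Fix a level $j$. Let $y$ be the centre of a granted useful request, with witness $x$. The bound on $\rho(x)$ gives $\|x\|_1\le2\Lambda/\eta$. Since $U\ge I$, it also gives a benchmark simplex with
$$x=\sum_i\xi_ip_i,\qquad\xi\ge0,\qquad\sum_i\xi_iV(p_i)-V(x)\le2\Lambda e_j .$$
Label $y$ by this simplex, the integers $\lceil\log\max(1,\xi_i/\eta)\rceil$, and the integers $\lceil\log(1/y_s)\rceil$. As $y_s\ge\tau/n$, there are at most $N\ell^{2n}$ labels.

Let $y,y'$ share a label, with witnesses $x,x'$. Then $y\ge y'/2$. Each $\zeta_i=\xi_i-\xi_i'/2$ is at least $-\eta$, so $V(\zeta_ip_i)\le\zeta_iV(p_i)+\eta$. Applying subadditivity to $V(x-x'/2)$ and to $V(x')$ gives
$$D_{1/2}(x,x')\le\sum_i\xi_iV(p_i)-V(x)+n\eta\le(2\Lambda+n)e_j .$$
Two applications of (1) yield $D_{\nu_*^2/2}(y,y')\le(6\Lambda+n)e_j$. Apply Lemma 5 with $\sigma=\nu_*^2/2$, and sum over labels and levels. ∎

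**Proof of Theorem 1.** The stored bounds remain valid by (6), and every cell satisfies (4) by construction. On termination, $\hat V=u(b_0)$ and $\pi=\pi_{b_0}$ have the stated guarantee.

An update multiplies a width of at least $\eta/32$ by at most $1-\theta$. Each node is therefore updated at most $1+\ln(32/\eta)/\theta\le5h^2$ times. So each cell, and the root, accounts for at most $\Gamma$ updates.

Truncate the run after any fixed number of trials, and let $Y$ be the number performed. Requests are granted with probability $1/\Gamma$. By Lemma 7, the expected number of useful requests is at most $\Gamma N\Phi_0$. By Lemma 6, the expected number of granted wasteful requests is at most $\mathbb EY/(8\Gamma)$.

Each trial ends in an update or a useful request with conditional probability at least $3/4$. Thus
$$\tfrac34\,\mathbb EY\le\Gamma\Big(1+N\Phi_0+\frac{\mathbb EY}{8\Gamma}\Big)+\Gamma N\Phi_0,$$
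and $\mathbb EY\le5\Gamma N\Phi_0$. Monotone convergence removes the truncation. The planner therefore halts almost surely, and builds at most $2N\Phi_0$ cells in expectation.

Each of $J,K,h,m,\ell,\Lambda,L_J$ and $1/\nu_*$ is at most a fixed power of $nH2^{\sqrt{\log n\log(1/\eta)}}$. Hence $\Gamma$ and $\Phi_0$ have the form claimed for $\Phi$. A cell holds $(m+1)^{n-1}$ beliefs. An update adds one action and $|O|$ pointers to earlier policies. This proves both storage bounds. Section 4 shows that a trial costs $|A||O|$ times a factor of the same form, which gives the time bound. ∎

**Proof of Lemma 1.** (a) Use the Freudenthal triangulation of $\Delta$ with resolution $\lceil n/r\rceil$, for $r\le1$. Its simplices have $\ell_1$ diameter at most $r$, so their interpolation error is at most $r$. A ball of radius $r$ meets $n^{O(n)}$ of them. Taking $r=\eta$ and keeping those that meet $\mathcal R$ gives the first bound.

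For the second, do the same for each $\mathcal R_k$ with $r=2^{-k}$. The error at every leaf is then at most its tolerance; tolerances of 1 or more impose no condition. A node of tolerance $q$ has children of tolerance $(q+\delta_a)/\gamma$ under action $a$. By induction its error is at most $q$. The root has tolerance $\eta$.

(b) Triangulate the affine pieces. Then $I=V$ on $\mathcal R$.

(c) Vernicos and Walsh (2021) prove that every convex body in $\mathbb R^n$ is within Hausdorff distance $r$ of a polytope with at most $r^{-(n-1)/2-o(1)}$ maximal flags. Apply this to a truncated epigraph of $V$ over a slightly enlarged copy of $\Delta$. For $r$ a small constant times $\eta$, the lower boundary of the polytope is within $\eta/2$ of $V$ on $\Delta$.

Barycentric subdivision gives one simplex per flag. Project those on the lower boundary, intersect them with $\Delta$, and triangulate each intersection with $O_n(1)$ simplices. Then $I\le V+\eta$ on $\Delta$.

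(d) Add the corners of $\Delta$ with value 1, and let $E$ be the lower convex envelope of the stored values. The function $\mathcal TE$ is convex and lies below every stored value. Thus $\mathcal TE\le E$, and so $V\le E$.

By the upper bound theorem (McMullen, 1970), the boundary of the convex hull of $G+n$ points in $\mathbb R^n$ has a triangulation with $O_n(G^{\lfloor n/2\rfloor})$ simplices. Projecting its lower part gives a discretization with $I\le E$. Every lookahead tree then has value at most $E(b_0)\le V(b_0)+\eta$. ∎

## 4 Adaptive Cell Planner

The construction in Section 3 gives the following algorithm.

> **Algorithm 1.** Input: a POMDP, $b_0$ and $\epsilon$.
>
> 1. Create the root node, with no cells.
> 2. While $w(b_0)>\eta$, run a trial. If it ends in a request, build that cell with probability $1/\Gamma$.
> 3. Return $u(b_0)$ and $\pi_{b_0}$.

**Locating a belief.** Make each cell built by Lemma 4 a child of the cell it came from. To locate $y$, test all level-0 cells. Whenever a tested cell satisfies $y\in c+B/2$, also test its children. A child's box lies in its parent's half-size box, so this finds every cell whose core contains $y$.

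Lemma 5 bounds the three quantities that determine the cost.

- There are at most $(132n\ell)^n$ level-0 cells. Group their centres by the integers $\lceil\log(1/c_s)\rceil$, and use $\sigma=1/2$, $E=1$.
- At most $O(L_j)^n$ level-$j$ cells pass the test. Use $\sigma=1/9$ and $E=2e_j$, by Lemma 3(i) and (1).
- A level-$j$ cell has at most $O(KL_{j+1})^n$ children. Use $\sigma=1/3$ and $E=e_j$.

Locating a belief therefore costs a factor of the form $\Phi$, however many cells are stored.

**Calculating the value.** A trial visits at most $h$ nodes, and evaluates at most $|A||O|$ posteriors at each. It scans at most $h$ cells and builds at most one. Its cost is $|A||O|$ times a factor of the form $\Phi$, as used in Theorem 1.

## 5 Conclusion

On every finite POMDP, one planner matches the accuracy exponent of the best simplicial discretization for the given root. It does so in time as well as memory, and it certifies its answer.

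The improvement is asymptotic in $\epsilon$. At moderate accuracy, $\Phi$ can exceed the size of a uniform grid, and we report no experiments. The benchmark counts simplices. Against arbitrary interpolated point sets, Lemma 1(d) gives a polynomial comparison, which is linear only for $n\le3$. It remains open whether the overhead can be made polylogarithmic in $1/\epsilon$.
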